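# The Possible Containment Tables of Constructive and of Destructive Partition Control, for Weakly Voiced Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twenty-four of the standard electoral control types partition the candidates or the voters. Twelve are constructive and twelve are destructive. Recent papers compute, one voting rule at a time, the table that records which of these types are equal, nested, or incomparable. We ask which tables can occur at all. We answer this completely for the constructive types and, separately, for the destructive types, over all *weakly voiced* rules, meaning those under which a winner would also win if unopposed. As is standard in this area, rules may use candidate names and may elect no one.

Beyond the known pairwise relationships, the only constraints are eight laws, each placing one type inside the union of two others, and three conditions that arise from smallest tied elections. Every table meeting these constraints belongs to an artificial rule with polynomial-time winner determination. We also characterize one partition collapse axiomatically, again for weakly voiced rules, and we settle two open cases for Llull voting.

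## 1 Introduction

Bartholdi, Tovey, and Trick [1] introduced electoral control, in which a chair tries to make a candidate win by adding, deleting, or partitioning candidates or voters. Hemaspaandra, Hemaspaandra, and Rothe [6] added destructive goals and two ways of handling first-round ties. Of the 44 control types now regarded as standard, 24 concern partitions.

Hemaspaandra, Hemaspaandra, and Menton [5] discovered that seven pairs of types *collapse*, that is, have the same Yes instances, under every voting rule. Carleton et al. [2] proved that no other pair does so, and worked out all containments for plurality, veto, and approval (see [3] for search versions). Chavrimootoo et al. [4] treated seven more rules. They also proved that a constructive type never collapses with a destructive one, and that ten nonpartition collapses are each equivalent to the absence of ties. For partition types, they left necessary and sufficient conditions as a challenge.

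Their equivalence shows that the entries of a rule's table are not independent of each other. That suggests an inverse question, which to our knowledge has not been asked: **given a proposed table of collapses, containments, and incomparabilities, does some voting rule have it?**

We answer this for the twelve constructive partition types (Theorem 5) and for the twelve destructive ones (Theorem 7), within the class of weakly voiced rules. This class includes every rule that always elects someone, and all the concrete rules just mentioned.

The answer involves relationships among three types at once (Theorem 1). For example, every rule satisfies

$$\text{CC-RPC-TE-UW}\subseteq\text{CC-RPC-TP-UW}\cup\text{CC-PC-TE-UW}.$$

These laws have short proofs. The main work is to show that, together with three conditions about ties, they are the *only* constraints. As one consequence, all 203 conceivable collapse patterns of the six constructive types occur in the nonunique-winner model, whereas exactly 193 occur in the unique-winner model (Corollary 8). Appendix A resolves two of the nine cases left open in [4].

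We do not determine which constructive and destructive tables can occur *together*. The rules we build are artificial, and serve to prove that no constraint has been missed. The closest earlier results in spirit are the equivalence from [4] above and the implications among susceptibilities in [6]. The idea of combining rules by means of candidate names comes from [7].

## 2 Preliminaries

We use the model of [2, 4, 5].

### 2.1 Elections and Partition Control

An election $(C,V)$ has a finite candidate set $C$ and a finite, possibly empty, multiset $V$ of linear orders. Votes are restricted to the candidates present. A voting rule $\mathcal E$ selects a possibly empty winner set $\mathcal E(C,V)\subseteq C$. A rule is *voiced* if a lone candidate always wins [6]. We call it **weakly voiced** if $p\in\mathcal E(C,V)$ implies $p\in\mathcal E(\{p\},V)$.

There are three ways to hold a first round, and parts may be empty in each.

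- In PV, the chair partitions $V$ and holds $(C,V_1)$ and $(C,V_2)$.
- In RPC, the chair partitions $C$ and holds $(C_1,V)$ and $(C_2,V)$.
- In PC, the chair partitions $C$ and holds only $(C_1,V)$, while $C_2$ is exempt.

Under TP all first-round winners advance. Under TE only unique winners do. The advancing and exempt candidates then meet in a final, which uses all of $V$. This gives six *procedures*.

The *value* of a candidate in an election is 2 if it is the unique winner, 1 if it is one of several winners, and 0 otherwise. For an instance $(C,V,p)$, the value of a partition is the value of $p$ in the final. Each procedure $\pi$ gives four control types, viewed as sets of instances.

| Type | Contains the instances where some partition has value |
|---|---|
| CC-$\pi$-UW | 2 |
| CC-$\pi$-NUW | at least 1 |
| DC-$\pi$-UW | at most 1 |
| DC-$\pi$-NUW | 0 |

The CC types are constructive and the DC types are destructive. We drop the prefix when it is clear.

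By [5], the four destructive types for PC-TE and RPC-TE are a single set $X$. Likewise, DC-PC-TP-NUW and DC-RPC-TP-NUW are a single set $Y$. An instance is in $X$ exactly if $p$ is not the unique winner of some $(S,V)$ with $p\in S\subseteq C$. It is in $Y$ exactly if $p$ loses some such election. (The chair can use $S$ in the first round, and every election in which $p$ takes part has this form.)

We write $P$ for DC-PC-TP-UW and $R$ for DC-RPC-TP-UW. Both lie between $Y$ and $X$ [2].

### 2.2 Framework for Tables

The *constructive table* of a rule is the preorder that set inclusion induces on its twelve constructive partition types. The *destructive table* is defined in the same way.

The constructive *signature* of an instance is the set of constructive types that contain it. We identify it with the vector $(h_1,h_2,h_3,h_4;h_5,h_6)$ of maximum values for

$$(\text{PC-TE},\ \text{PC-TP},\ \text{RPC-TE},\ \text{RPC-TP};\ \text{PV-TE},\ \text{PV-TP}).$$

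A destructive signature $\sigma$ similarly records minimum values. We write $e(\sigma)$ and $v(\sigma)$ for its minima under PV-TE and PV-TP. A signature is *trivial* if it is empty or *full*, meaning that it contains all twelve types.

A *law* is an inclusion $\mathcal A\subseteq\mathcal B\cup\mathcal B'$ among types, possibly with $\mathcal B=\mathcal B'$. A set of types is *lawful*, for a given list of laws, if it contains $\mathcal B$ or $\mathcal B'$ whenever it contains $\mathcal A$. A preorder $\preceq$ *obeys* a law if, for each type $\mathcal T$,

$$\mathcal B\preceq\mathcal T\text{ and }\mathcal B'\preceq\mathcal T\quad\Longrightarrow\quad\mathcal A\preceq\mathcal T.$$

A rule's table obeys every law that the rule satisfies. The *basic laws* are the pairwise relationships of Section 2.1: the inclusions between UW and NUW, the collapses defining $X$ and $Y$, and $P,R\subseteq X$.

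**Observation.** *Let $\preceq$ be a preorder obeying a list of laws, and put $\sigma_{\mathcal T}=\{\mathcal A:\mathcal A\not\preceq\mathcal T\}$. Each $\sigma_{\mathcal T}$ is lawful and upward closed. If every signature under a rule is upward closed, and every nonempty $\sigma_{\mathcal T}$ occurs as a signature, then the rule's table is $\preceq$.*

*Proof.* Upward closure follows from transitivity, and lawfulness is the contrapositive of obeying the laws. If $\mathcal A\preceq\mathcal T$, no signature contains $\mathcal A$ without $\mathcal T$. Otherwise $\sigma_{\mathcal T}$ does. ∎

## 3 Universal Laws and Characterization Results

We first derive the constraints. We then prove them complete, for the constructive types and for the destructive types in turn.

### 3.1 Three-Type Laws and Smallest Ties

**Theorem 1.** *Every weakly voiced rule satisfies the following laws, and all except (C2) hold for every rule. For constructive types:*

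- **(C1)** RPC-TE-UW ⊆ RPC-TP-UW ∪ PC-TE-UW.
- **(C2)** PC-TE-UW ⊆ PC-TP-UW ∪ RPC-TE-UW.
- **(C3)** RPC-TE-NUW ⊆ RPC-TP-NUW ∪ RPC-TE-UW.
- **(C4)** PV-TE-NUW ⊆ PV-TP-NUW ∪ PV-TE-UW.

*For destructive types:*

- **(D1)** PV-TP-NUW ⊆ PV-TE-NUW ∪ $Y$.
- **(D2)** PV-TP-UW ⊆ PV-TP-NUW ∪ $X$.
- **(D3)** PV-TE-UW ⊆ PV-TE-NUW ∪ $X$.
- **(D4)** PV-TE-UW ⊆ PV-TE-NUW ∪ PV-TP-UW.

*Proof.* Without a first-round tie, TE and TP produce the same final. Value 1 under RPC-TE or PV-TE requires two finalists, and hence no first-round tie. This gives (C3), (C4), and (D4).

For (C1), take an RPC-TE partition of value 2, with $p$ the unique winner of $C_2$. If $C_1$ is not tied, the partition works under RPC-TP. If it is tied, the PC-TE final is $C_2$, which $p$ wins uniquely.

For (C2), take a PC-TE partition of value 2. If $C_1$ is not tied, it works under PC-TP. Otherwise $p$ is the unique winner of $C_2$, and so is the only RPC-TE finalist. It wins that final because the rule is weakly voiced.

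A partition of value 1 exhibits a set of candidates in which $p$ is tied. This gives (D2) and (D3). Finally, outside $Y$, a PV-TP partition has value 0 only if $p$ wins neither first-round election. It then has value 0 under TE as well, which gives (D1). ∎

From now on, "the laws" are the basic laws together with (C1)–(C4) or (D1)–(D4), as appropriate.

The laws constrain one instance at a time. A tie, however, forces other instances to exist. Define

$$s_1=(1,1,1,1;0,1),\qquad s_2=(1,1,1,1;1,1),\qquad s_3=(1,1,1,1;2,2).$$

**Lemma 2.** *If a weakly voiced rule ties some two-candidate election, then some instance has constructive signature $s_1$, $s_2$, or $s_3$. That instance lies in $P$, $R$, DC-PV-TE-NUW, and DC-PV-TP-UW, but not in $Y$.*

*Proof.* Choose a tied election $(\{p,q\},V)$ with fewest votes. Name the candidates so that $p$ is not the unique winner of $(\{p,q\},\emptyset)$, and consider $(\{p,q\},V,p)$.

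Both candidates win unopposed under $V$. So every candidate partition yields the tied final $\{p,q\}$, unless TE eliminates both candidates together. Thus all four candidate maxima are 1, and both TP minima are 1.

The voter partition $(V,\emptyset)$ has value 0 under TE and value 1 under TP. By minimality, a partition into two nonempty parts has no first-round tie, so its TE and TP values agree. Hence $(h_5,h_6)$ is $(0,1)$, $(1,1)$, or $(2,2)$. ∎

This gives a partition counterpart of the characterization in [4, Theorem 3].

**Corollary 3.** *A weakly voiced rule satisfies CC-RPC-TE-UW = CC-RPC-TE-NUW if and only if it never ties a two-candidate election. In that case the UW and NUW versions of CC-PV-TE collapse, as do those of DC-PV-TE.*

*Proof.* Lemma 2 gives "only if." The rest holds because RPC-TE and PV-TE have at most two finalists. ∎

### 3.2 Constructive Tables

Building one instance with a given signature does not suffice. Its subelections and its extensions are instances too, and they could create unwanted separations. The next lemma controls all of them. Call a lawful vector $h$ *tying* if $h_3=1$ or $h_5=1$.

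**Lemma 4.** *Let $h$ be lawful and let $s\in\{s_1,s_2,s_3\}$. There are a finite set $Q$ and maps $g_1,\dots,g_{100}$ with the following property. The rule $\mathcal E(C,V)=g_{|V|}(C\cap Q)$, with no winners for other numbers of votes, is weakly voiced and has an instance of constructive signature $h$. Every other constructive signature is trivial or, only if $h$ is tying, equal to $s$.*

*Proof.* Let $Q$ consist of $H=\{a,b,p,q,r\}$ and 100 dummies, who never win. Candidates outside $Q$ never win and affect nothing, so we consider only sets $S\subseteq Q$. We write subsets of $H$ as strings, and put $F_1=bpqr$ and $F_2=bpq$.

We call $g_n$ *row $n$*. Each row depends only on the *shape* $(T,\delta)$ of $S$, where $T=S\cap H$ and the *level* $\delta$ is the number of dummies in $S$. A set is *low* if $\delta\le1$ and *high* otherwise. A *duel* is a low set with $T=pq$ or $T=pqr$.

**The rows.** Each row has a set $K\subseteq H$ of *contenders*, and only they win anything in it. The winners of a low set are the first nonempty set, if any, in the list

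$$T\cap K\cap\{a\},\quad T\cap K\cap\{b\},\quad T\cap K\cap\{p,q\},\quad T\cap K\cap\{r\}.$$

Some rows make one or both of the following changes on low sets.

- **(d)** The winners of a duel are $T\cap K\cap\{r\}$.
- **(u)** If $T$ is $F_1$ or $F_2$, then $p$ wins alone.

Every contender wins unopposed, so the rule will be weakly voiced.

| Row | $K$ | Changes | Winners of a high set |
|---|---|---|---|
| 1 | $a$ | none | $a$, if present |
| 3 | $ab$ | none | the first of $b,a$ that is present |
| 5 | $abpq$ | (d) | the first of $q,b,a,p$ that is present |
| 7 | $abpq$ | (d), (u) | $p$ if $p,q\in T$; no one if $p\in T$, $q\notin T$; as in row 5 if $p\notin T$ |
| 9 | $abpq$ | (d), (u) | $q$ if $p,q\in T$; $p$ if $p\in T$, $q\notin T$; no one if $p\notin T$ |
| 11 | $H$ | (d), (u) | $r$, if present |
| 13 | $H$ | (d), (u) | no one, except that $Q$ has winners $F_{h_6}$ if $h_6>0$ |
| 93 | $ab$ | none | no one, except that $Q$ has winners $ab$ if $h_5=2$, and $a$ otherwise |

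If $h$ is tying, we add *extra rows*.

- For $s_1$, we add rows 15 and 85, both with $K=abpq$.
- For $s_2$, we add row 15 with $K=abp$ and row 85 with $K=abq$.
- For $s_3$, we add the two rows for $s_2$, row 17 with $K=abp$, and row 19 with $K=abq$.

Extra rows do not use (d), and use (u) exactly when $p\in K$. They elect no one in high sets, except that if $h_5=1$, then $Q$ is won by $p$ in row 15 and by $q$ in row 85. All other rows below 100 are *blank*: they elect no one.

Row 100 has $K=H$ and uses (d) and (u), with two amendments. Low sets with $T=F_1$ have winners $bp$. If $h$ is tying, low sets with $T=pq$ have winners $pq$. Thus $p$ has value $i$ in $F_i$. The high sets of row 100 are defined in Step 3.

The first four coordinates of a signature depend on just one row. Call $x$ *strong* in $S$ if they are all 2, and *hopeless* if they are all 0. A contender $x$ is strong in either of these situations:

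- $S$ splits into a set won by $x$ alone and a possibly empty set with no winner.
- For some contender $y\in S$, the set $S-y$ has a unique winner $z$, and $x$ alone wins $\{y,z\}$.

Call $x\in T$ *eligible* in $S$ if it is the unique winner of $S$ in one of the rows $1,3,\dots,11$. In a high set, every $x\in T$ is eligible. In a low set, the eligible candidates are:

- $a$;
- $b$, if $a\notin T$;
- $p$, if $T\in\{p,pr,F_1,F_2\}$;
- $q$, if $T\in\{q,qr\}$;
- $r$, if $T\in\{r,pqr\}$.

No row elects an ineligible candidate, apart from $p$ and $q$ in duels.

**Step 1: Candidate partitions of low sets.** Leave aside $p$ and $q$ in duels. We claim that a contender is strong if eligible and hopeless otherwise, except that $p$ is hopeless in row 5 when $T\in\{F_1,F_2\}$. A single dummy makes no difference here.

If $a\in T$, then $a$ alone wins every subset containing it, and the claim follows. The same argument applies to a contender $b\in T$ when $a\notin T$, unless (u) is used and $T\in\{F_1,F_2\}$.

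In that case, $b$ is strong by the split $(S-q,\{q\})$. Candidate $p$ wins $S$ alone or, in row 100 with $T=F_1$, is strong by the split $(S-r,\{r\})$. Neither $q$ nor $r$ wins a final containing $b$. Whenever $b$ is eliminated, so is $q$, and $r$ is either eliminated or loses to $p$. So $q$ and $r$ are hopeless.

If $T\subseteq pqr$, the claim is immediate, since $p$ and $q$ each beat $r$ and a contender $r$ wins $pqr$ alone.

Now consider $p$ and $q$ in a duel. If just one is a contender, it is strong. If both are, each is eliminated only together with the other. Their best value is then their value in $pq$, attained by the split $(S-q,\{q\})$. So they have coordinates $(1,1,1,1)$ if the row ties $pq$, and are hopeless otherwise.

**Step 2: Candidate partitions of high sets, below row 100.** Let $x\in S$ be a contender. By the definitions of the rows, $x$ wins $S$ alone, or $S-x$ has no winner, or $S-x$ has a unique winner whom $x$ beats in their pair. So $x$ is strong.

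The only exception is $x=p$ in row 5 or 7, when $p$ wins $S$ neither in that row nor in row 5. Then $S$ meets $abq$, and in row 7 it omits $q$. Candidate $p$ wins no subset of $S$ that meets $abq$. Every such subset that omits $p$ elects exactly one member of $abq$. Hence every final that $p$ reaches meets $abq$, and $p$ is hopeless.

**Step 3: Candidate partitions of high sets in row 100.** Call the levels $4,6,\dots,22$, the levels $78,80,\dots,96$, and the levels 99 and 100 *active*. At other high levels no one wins.

At level 4, each shape $(\{x\},4)$ is won by $x$. At level 96, the shape $(H-p,96)$ is won by $a$. Nothing else at these two levels has a winner. At the other active levels, by default $a$ wins if present, and otherwise no one does.

We override the default using each line of the next table whose result is coordinatewise at most $(h_1,h_2,h_3,h_4)$. Such a line sets

$$g_{100}(H-B,100-k)=W,\qquad g_{100}(B,k)=W',\qquad g_{100}(B\cup W,k)=W''.$$

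| $k$ | $B$ | $W$ | $W'$ | $W''$ | Result |
|---|---|---|---|---|---|
| 6 | $bp$ | $aq$ | $bp$ | $a$ | (1,0,0,0) |
| 8 | $bp$ | $aq$ | $p$ | $a$ | (2,0,2,0) |
| 10 | $bp$ | $qr$ | ∅ | $bp$ | (0,1,0,0) |
| 12 | $bp$ | $qr$ | ∅ | $p$ | (0,2,0,0) |
| 14 | $bp$ | $q$ | ∅ | $p$ | (2,2,0,0) |
| 16 | $bp$ | $q$ | $p$ | ∅ | (0,0,1,1) |
| 18 | $bp$ | $r$ | $p$ | ∅ | (0,0,2,2) |
| 20 | $bp$ | $q$ | $bp$ | ∅ | (0,0,0,2) |
| 22 | $bpq$ | $r$ | $bpq$ | ∅ | (0,0,0,1) |

The result lists the four values for $p$ of a partition of $Q$ in which $C_2$ has shape $(B,k)$. (If $h$ is not tying, the line $k=16$ yields zeros instead. It is needed only when $h_3=1$.) By (C1)–(C3), the coordinatewise maximum of the values obtained is exactly $(h_1,h_2,h_3,h_4)$.

Every $x\in T$ is strong in a high set $S$, unless $(S,x)=(Q,p)$. To see this, split off $x$ together with no dummy if $\delta$ is inactive, with one dummy if $\delta<100$ is active, and with four dummies if $\delta=100$. That part is won by $x$ alone, and the rest has no winner.

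It remains to show that, at $Q$, no other partition has positive value for $p$. Candidate $p$ wins only at levels $0,1,4,6,\dots,22$. So its own part under RPC, or the exempt part under PC, must have one of these levels. At level 4, that part must have $T=\{p\}$. The other part then sends $a$ to the final, which $p$ loses. At the other levels, except in the partitions supplied by the table, $a$ alone wins every round it enters. Thus $p$ has the required four coordinates at $Q$.

**Step 4: Voter partitions with fewer than 100 votes.** A blank row gives only empty signatures. If row $n$ is not blank, then $n$ is odd. One part of every partition therefore has even size and elects no one. The finalists come from a single odd row $j\le n$, and every such $j$ is available.

By Steps 1 and 2, a strong candidate is the unique winner of $S$ in some row $j\le n$. In high sets, for instance, $a,b,q,r$ win in the first rows where they are contenders, and $p$ wins in row 5, 7, or 9. So its last two coordinates are $(2,2)$.

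A hopeless candidate either is not a contender or wins $S$ in no row $j\le n$. So its last two coordinates are $(0,0)$.

The remaining case is $p$ or $q$ in a duel, in the extra rows for $s_1$. These candidates then win the duel only together, so their signature is $s_1$.

**Step 5: Voter partitions with 100 votes.** The only splits that can involve two nonblank rows are $7+93$ and $15+85$.

An eligible candidate, other than $p$ in $Q$, can be made the only finalist. In a low set, use row 3 or 11. In a high set, use one of rows $1,\dots,11$, noting that row 93 elects no one in high sets other than $Q$. An ineligible candidate never reaches the final, apart from $p$ and $q$ in duels. All these signatures are thus trivial.

If $h$ is not tying, $p$ and $q$ win no duel in any row, and their signatures there are empty. If $h$ is tying, the split $100+0$ gives them at most $(0,1)$ in a duel. The split $15+85$ gives $(0,1)$ for $s_1$ and $(1,1)$ otherwise. For $s_3$, rows 17 and 19 give $(2,2)$. So both have signature $s$.

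Finally, $p$ can win $Q$ only in rows 7, 13, and 15.

- The split $7+93$ gives $(2,0)$ if $h_5=2$, and $(0,0)$ otherwise.
- The split $13+87$ gives $(0,h_6)$.
- The split $15+85$ gives $(1,1)$ if $h_5=1$, and $(0,0)$ otherwise.

By (C4), the maxima are $(h_5,h_6)$. So $p$ has signature $h$ at $Q$. ∎

**Theorem 5.** *A preorder $\preceq$ on the twelve constructive partition types is the table of a weakly voiced rule if and only if it obeys the basic laws and (C1)–(C4), and satisfies:*

- **(T1)** *If RPC-TE-NUW $\not\preceq$ RPC-TE-UW or PV-TE-NUW $\not\preceq$ PV-TE-UW, then at least one of $s_1,s_2,s_3$ is upward closed.*

*The rule can be chosen with polynomial-time winner determination.*

*Proof.* The laws are necessary by Theorem 1. The hypothesis of (T1) implies a tied two-candidate final. Signatures that occur are upward closed, so (T1) follows from Lemma 2.

Conversely, apply Lemma 4 to each $\sigma_{\mathcal T}$, using disjoint candidate sets $Q_1,\dots,Q_{12}$. If some $\sigma_{\mathcal T}$ is tying, the hypothesis of (T1) holds, and we choose $s$ upward closed.

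Combine the rules as follows. With $101^i n$ votes, where $1\le i\le12$ and $1\le n\le100$, apply row $n$ of the $i$th rule to $C\cap Q_i$. With any other number of votes, elect no one. This rule is weakly voiced and is computed from a finite table.

With $101^i n$ votes, candidates outside $Q_i$ neither win nor affect a final. A voter partition whose sizes are not multiples of $101^i$ advances no member of $Q_i$. The other partitions reproduce those of the $i$th rule. So the nontrivial signatures are exactly those of the twelve rules, and the Observation applies. ∎

### 3.3 Destructive Tables

The destructive side has a different obstacle. If $p$ wins every subset of the candidates, then the same is true within each subset, so those smaller instances cannot be given full signatures. We give some of them a second prescribed signature $\tau$.

**Lemma 6.** *Let $\sigma$ and $\tau$ be lawful sets of destructive types, with $\sigma$ nontrivial, $Y\notin\tau$, and $e(\tau)\ne1$. Assume the following.*

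1. *If $X\in\sigma$ and $Y\notin\sigma$, then $\sigma\subseteq\tau$ and $P\in\tau$.*
2. *If $e(\sigma)=1$, then $P,R\in\tau$, $e(\tau)=0$, and $v(\tau)\le1$.*

*Then there is a weakly voiced rule, on the subsets of a finite candidate set $Q$, under which $\sigma$ occurs and every other destructive signature is $\tau$ or trivial. It elects no one when there are more than 21 votes.*

*Proof.* **Step 1: Candidate partitions.** We define a map $g$ from subsets of $Q$ to their winners, and an upward closed family $\mathcal U$ of sets containing $p$. Singletons always win, and sets not mentioned have no winner. If $e(\sigma)=1$, the pair $\{p,q\}$ is tied, and we call it the *duel*.

In each case below, $p$ alone wins every set outside $\mathcal U$ that contains it. Every pair other than the duel is won by $p$ alone or by no one.

**Case 1: $Y\in\sigma$.** Let $Q=\{p,q,a,b,c\}$, and let $\mathcal U$ consist of the sets properly containing $\{p\}$. Put

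$$g(Q)=g(\{p,a,b\})=\{p\},\qquad g(\{p,a,c\})=\{p,a\}.$$

In each member of $\mathcal U$ other than the duel, $p$ loses some pair. So all candidate-partition types apply there.

**Case 2: $X\notin\sigma$.** Since $\sigma$ is lawful and nontrivial, $e(\sigma)=0$ and $v(\sigma)\in\{0,2\}$. Let $Q=\{p,a,b\}$ and $\mathcal U=\{Q\}$. Let $p$ alone win every set containing it. No candidate-partition type applies to $p$.

**Case 3: $X\in\sigma$ and $Y\notin\sigma$.** Let $Q=\{p\}\cup A\cup B$, where $B=\{b_1,b_2,b_3\}$. If $e(\sigma)=1$, let $A=\{a_1\}$ with $a_1=q$. Otherwise let $A=\{a_1,a_2,a_3\}$.

Call $A\cup\{p\}$ and $B\cup\{p\}$ the *tie sets*, and let $\mathcal U$ consist of their supersets. Their winners are $\{p,a_1\}$ and $\{p,b_1\}$, respectively. Every other set containing $p$ is won by $p$ alone. Further:

- If $R\in\tau$, put $g(A)=A$ and $g(B)=B$. Otherwise put $g(A)=\{a_1\}$ and $g(B)=\{b_1\}$.
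- If $R\in\sigma$, put $g(A\cup\{b_1,b_2\})=A$.
- If $P\in\sigma$, put $g(A\cup\{b_1,b_3\})=\{b_1,b_3\}$.

For $p$ in $S\in\mathcal U$, type $X$ applies and $Y$ does not. Type $P$ or $R$ applies exactly if the corresponding procedure can make the final a tie set.

Let $S\in\mathcal U$ with $S\ne Q$, and let $L$ be the tie set inside it. The set $(S-L)\cup\{p\}$ is won by $p$ alone. Using it as the first round shows that $P$ applies. If $R\in\tau$, pairing it with $L-p$ shows that $R$ applies. If $R\notin\tau$, then $R\notin\sigma$ and $|A|=3$. No RPC final then contains three members of $A$ or three of $B$, so $R$ does not apply. Thus $S$ has the candidate-partition types of $\tau$.

Now consider $Q$. A PC final equal to a tie set $L$ requires a first round $(Q-L)\cup Z$, with $Z\subseteq L$, whose winner set is exactly $Z$. By the definition of $g$, the only possibility is $A\cup\{b_1,b_3\}$, available exactly when $P\in\sigma$.

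Under RPC, if $p$'s part is a tie set, the final meets both $A$ and $B$. Otherwise, to obtain a tie set, the other part must differ from $A$ and $B$ and yet elect one of them. The only possibility is $A\cup\{b_1,b_2\}$, available exactly when $R\in\sigma$. So $Q$ has the candidate-partition types of $\sigma$.

**Step 2: The rule in Cases 1 and 2, and in Case 3 when $e(\tau)=0$.** For $S\in\mathcal U$ with $|S|\ge3$, the *intended signature* of $p$ is $\sigma$ if $S=Q$. For $S\neq Q$, it is the full signature in Case 1 and $\tau$ in Case 3. Let $(e,v)$ be its voter-partition minima. Note that $e=0$ unless $S=Q$.

If $(e,v)=(0,0)$, put $F=\emptyset$. Otherwise choose $F\subseteq S$, with $p\in F$ and $|F|\ge2$, such that $p$ has value $v$ in $F$ under $g$.

- In Case 1, use $\{p,a\}$, $\{p,a,c\}$, or $\{p,a,b\}$ for $v=0,1,2$.
- In the other cases, $v>0$ by (D1). Use a tie set for $v=1$ and a pair other than the duel for $v=2$.

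We again define one row for each number $n$ of votes. Row 21 is $g$. Row 0 and all rows above 21 are blank. In rows $1,\dots,20$, singletons win. A larger set $S$ is won by $p$ alone if

- $n\le10$ and $p\in S\notin\mathcal U$, or
- $n\ge11$, $S\in\mathcal U$, and $|S|\ge3$.

Otherwise it has no winner. We then make these changes, the first three for each $S\in\mathcal U$ with $|S|\ge3$.

- If $e=0$, the winners of $S$ in row 11 are $F$.
- If $e>0$, the winners of $S=Q$ are $\{p\}$ in row 2 and $F$ in row 19.
- If $e=1$, its winners are also $\{p\}$ in row 4 and $\{q\}$ in row 17.
- If there is a duel and $v(\tau)=1$, the duel is tied in all rows $1,\dots,21$.

The rule is weakly voiced. Blank rows give full signatures, and singletons in the other rows give empty ones.

In a row where the duel is tied, both its candidates have types $X,P,R$ but not $Y$, and their PV-TE minimum is 0. Their PV-TP minimum is 1 if the duel is tied in all rows $1,\dots,21$, and is 0 otherwise. By assumption 2, their signature is $\tau$.

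Consider any remaining instance, with candidate set $S$ and $1\le n\le21$ votes.

*A candidate $x\ne p$.* It loses some pair in $S$. It also wins neither part of a suitable voter split: an almost equal split if $n\le20$, and $9+12$ if $n=21$. Its signature is full.

*Candidate $p$ with $S\notin\mathcal U$.* If $11\le n\le20$, then $p$ loses $S$ and the split $n+0$ advances no one. The signature is full. For the other $n$, candidate $p$ alone wins every subset containing it and is the only finalist under every voter split. The signature is empty.

*Candidate $p$ with $S\in\mathcal U$ and $n\le20$.* If $n\ge11$, then $p$ loses a pair, and an almost equal split advances no one. If $n\le10$, then $p$ loses $S$ and the split $n+0$ advances no one, unless $S=Q$ and row $n\in\{2,4\}$ was changed. In that event, $p$ loses a proper subset of $Q$ lying in $\mathcal U$, and the split $1+(n-1)$ advances no one. All these signatures are full.

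*Candidate $p$ with $S\in\mathcal U$ and $n=21$.* An untied pair occurs only in Case 1 and has the full signature. For $|S|\ge3$, the changed splits give the following TE and TP values:

- $10+11$ gives $(0,v)$, if $e=0$;
- $2+19$ gives $(2,v)$, if $e>0$;
- $4+17$ gives $(1,1)$, if $e=1$, in which case $v\le1$ by (D4).

Every other split gives $(2,2)$, except that $21+0$ gives $(0,2)$ at a tie set and may give lower values where $(0,0)$ is intended. So the minima are $(e,v)$. With Step 1, the signature is the intended one.

**Step 3: The rule in Case 3 when $e(\tau)=2$.** Here $e(\sigma)=2$ and $|A|=3$. Also $1\le v(\tau)\le v(\sigma)$, by (D1) and assumption 1. This rule must look at the ballots.

With more than five votes no one wins. With at most five, singletons win, and a single vote elects its favorite. In the remaining elections $(S,V)$, candidate $p$ alone wins if it is present and either $V$ is empty or some vote ranks it first in $S$. Otherwise no one wins. There are two exceptions.

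- **Five votes.** Sets without $p$ are decided by $g$. A tie set is *live* if one vote ranks $p$ first in it and four rank $p$ last. Live tie sets are also decided by $g$.
- **Four votes, when $v(\tau)=1$.** Consider the tie sets $L\subseteq S$ in which every vote ranks $p$ last. If there is exactly one, the winners of $S$ are $L-p$. If there are two, the winners are $A$ when $v(\sigma)=1$, and no one when $v(\sigma)=2$.

The rule is weakly voiced. Signatures are trivial for singletons and for more than five votes. With at most one vote, the winner of $S$, if any, has the empty signature, and everyone else has the full one. So let $|S|\ge2$ and $2\le|V|\le5$.

A candidate $x\ne p$ loses every pair. It wins neither part of the split $|V|+0$ if $|V|\le3$, nor of the split $2+(|V|-2)$ otherwise. Its signature is full. If no vote ranks $p$ first in $S$, then $p$ loses $S$ and both parts of any split into nonempty parts. Its signature is also full.

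Suppose some vote $u$ ranks $p$ first in $S$. Then $p$ wins every subset containing it, and wins alone except in live tie sets. It is also the unique winner of one part of every voter partition, namely the empty part if there is one, and otherwise the part containing $u$. If $S$ contains no live tie set, the signature is therefore empty.

Otherwise $|V|=5$. Tie sets have four members, so the PV-TE minimum is 2. A PV-TP final can be a tie set only under the partition $(\{u\},V-\{u\})$. By the four-vote exception, the PV-TP minimum is $v(\tau)$ if one tie set is live and $v(\sigma)$ if both are.

When $S\ne Q$, Step 1 now gives signature $\tau$. When $S=Q$ and both tie sets are live, it gives $\sigma$. This occurs if one vote ranks $p$ first and four rank it last. When $S=Q$ and only one tie set is live, the other is won by $p$ alone. The argument of Step 1 for proper subsets then applies unchanged and gives $\tau$. ∎

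**Theorem 7.** *A preorder $\preceq$ on the twelve destructive partition types is the table of a weakly voiced rule if and only if it obeys the basic laws and (D1)–(D4), and satisfies:*

- **(T2)** *If $P\preceq Y$, then $X\preceq Y$.*
- **(T3)** *If any of $P$, $R$, PV-TE-NUW, and PV-TP-UW is $\preceq Y$, then PV-TE-UW $\preceq$ PV-TE-NUW.*

*The rule can be chosen with polynomial-time winner determination.*

*Proof.* The laws are necessary by Theorem 1. For (T2), let $(C,V,p)\in X-Y$. Then $p$ is tied in some $S\subseteq C$. Exempting all of $S$ shows that $(S,V,p)\in P-Y$. For (T3), an instance in PV-TE-UW but not PV-TE-NUW has a tied two-candidate final, so Lemma 2 applies.

Conversely, put $\tau=\sigma_Y$ and let $\sigma=\sigma_{\mathcal T}$ be nonempty. We check the assumptions of Lemma 6.

If $Y\notin\sigma$, then $Y\preceq\mathcal T$, so $\sigma\subseteq\tau$. If also $X\in\sigma$, then (T2) gives $P\in\tau$. If $e(\sigma)=1$, then PV-TE-UW $\not\preceq$ PV-TE-NUW, so (T3) gives assumption 2. The same argument with $\sigma=\tau$ shows that $e(\tau)\ne1$.

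Apply Lemma 6 to each such $\sigma$, using disjoint candidate sets. Let an election whose candidates do not all lie in one of these sets have no winner. Every instance on such an election has the full signature. The combined rule is weakly voiced and is computed from a finite table. By the Observation, its table is $\preceq$. ∎

### 3.4 Collapse Patterns Within One Winner Model

Many papers fix one winner model. A *collapse pattern* is the partition of the types under study into classes of equal sets. After the collapses of [5] are taken into account, there are five destructive UW types and four destructive NUW types.

**Corollary 8.** *The numbers of collapse patterns realized by weakly voiced rules are as follows.*

| Partition types | Conceivable patterns | Realized patterns |
|---|---|---|
| Constructive, NUW | 203 | **203** |
| Constructive, UW | 203 | **193** |
| Destructive, UW | 52 | **52** |
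| Destructive, NUW | 15 | **14** |

*Proof.* Given a pattern $\sim$, we order its classes linearly and insert the types of the other winner model. Classes not mentioned go anywhere between the specified extremes. Each resulting preorder meets the conditions of Theorem 5 or 7.

**Constructive, NUW.** Put the class of RPC-TE-NUW at the bottom, and add PC-TE-UW to it. Identify every other UW type with its NUW version.

**Constructive, UW.** Identify each NUW type with its UW version. Only (C1) and (C2) then matter. If RPC-TE $\sim$ PC-TE, any order works. If PC-TP $\not\sim$ RPC-TE, put PC-TP at the top and RPC-TE at the bottom. If RPC-TP $\not\sim$ PC-TE, put RPC-TP at the top and PC-TE at the bottom.

In the remaining patterns, PC-TP $\sim$ RPC-TE and RPC-TP $\sim$ PC-TE lie in two different classes. But (C1) and (C2) force those classes to coincide. Merging each of the two pairs leaves four objects, two of which must be kept apart, so there are $15-5=10$ such patterns.

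**Destructive, UW.** Put $X$ at the top. Add a new bottom class containing $Y$ and PV-TP-NUW. Identify PV-TE-NUW with PV-TE-UW.

**Destructive, NUW.** Identify $P$ and $R$ with $X$, and each PV type with its other version. If PV-TP-NUW $\not\sim X$, put it at the bottom and $X$ at the top. If PV-TE-NUW $\not\sim Y$, put it at the top and $Y$ at the bottom. If neither applies, (D1) forces $X=Y$. The one-class pattern is realizable, so exactly one pattern is excluded. ∎

## 4 Conclusions and Future Work

For weakly voiced rules, we have determined every possible table of the constructive partition types, and every possible table of the destructive ones. Within either family, it is now a finite check whether given table entries force another entry under all such rules. When they do not, our proofs supply a counterexample.

Three extensions remain open. The first is to classify the two tables jointly. They are not independent: by Corollary 3, a constructive collapse forces a destructive one. The second is to allow rules that are not weakly voiced. The third is to find the further constraints that hold for rules that always elect someone, since our constructions make heavy use of empty winner sets.

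## A Results for a Concrete Voting Rule

Llull voting elects the candidates with the fewest strict pairwise defeats. Chavrimootoo et al. [4] prove that under Llull, both CC-RPC-TP-NUW and CC-RPC-TE-NUW are contained in CC-PC-TE-NUW. By (C1) and (C3), the first containment implies the second under every rule.

They leave open whether, under Llull, DC-PV-TP-NUW is contained in DC-PV-TE-UW or in DC-PV-TE-NUW. Law (D1) says that any counterexample lies in $Y$, so its distinguished candidate must lose a pairwise contest. We construct one.

**Proposition 9.** *Under Llull, DC-PV-TP-NUW is incomparable with each of DC-PV-TE-UW and DC-PV-TE-NUW.*

*Proof.* With two candidates and two opposite votes, every TP final is tied, while $(V,\emptyset)$ eliminates both candidates under TE. So neither TE type is contained in DC-PV-TP-NUW.

For the other direction, take 18 candidates: $p$, a block $G=\{g_1,g_2,g_3,g_4\}$, a block $Z$ of four, and blocks $A_1,A_2,A_3$ of three each. Let $G_i$ be the cyclic shift of $g_1>g_2>g_3>g_4$ that begins with $g_i$. Order the other blocks internally in any fixed way. Let $V=\{v_1,v_2,v_3,w,w\}$, where

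$$v_i:\ A_i>G_i>p>Z>\text{the other two }A\text{-blocks},$$

$$w:\ p>Z>A_1>A_2>A_3>G_4.$$

The votes $\{v_1,v_2,v_3\}$ elect $g_2$ and $g_3$, and the votes $\{w,w\}$ elect $p$. Both $g_2$ and $g_3$ defeat $p$ under $V$. So the instance is in DC-PV-TP-NUW.

We show that every TE partition has value 2. Candidate $p$ is the unique winner of each of the following collections, where $i\ne j$.

- In $\{w\}$, $\{w,w\}$, and $\{w,w,v_i\}$, a majority ranks it first.
- In $\{w,w,v_i,v_j\}$, it is undefeated. It defeats everyone outside $G$, and the members of $A_i$ defeat those of $G$.
- In $\{w,v_i,v_j\}$ and in $V$, it has exactly four defeats, all from $G$. Everyone else has at least five. Members of $Z$ lose to $p$ and $G$, members of the $A$-blocks lose to $p$ and $Z$, and members of $G$ lose to at least two $A$-blocks.

Every partition has one of these collections as a part. The other part never has a unique winner in $G$:

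- The empty collection ties everyone, and $\{v_i\}$ elects a member of $A_i$.
- In $\{v_i,v_j\}$ and $\{w,v_i\}$, both votes' favorites are undefeated.
- The collection $\{v_1,v_2,v_3\}$ is tied, as noted above.
- In $\{w,v_1,v_2,v_3\}$, the members of $G$ have equally many defeats, because $G$ is contiguous in each vote and each cyclic shift occurs once.

Thus the TE final consists of $p$ and at most one other candidate, who lies outside $G$. Under $V$, candidate $p$ defeats every such opponent. So the instance is not in DC-PV-TE-UW, and hence not in DC-PV-TE-NUW. ∎
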